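# A Multi-Timescale Hierarchical Framework for Heterogeneous Federated Learning: Client-Wise Stationarity from $\tilde{\mathcal O}(\epsilon^{-2})$ Sampled Clients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many client contacts nonconvex federated learning (FL) requires when each client may deviate from the global model by a distance $\delta$. The goal is *client-wise stationarity*: generalized gradients, chosen by the clients within this distance, must average to a vector of norm at most $\epsilon$. For $m$ clients with $L$-Lipschitz losses and initial gap at most $\Delta$, where $\Delta\ge L\delta$, we show that
$$\tilde{\mathcal O}\Big(\min\Big\{\frac{L\Delta}{\delta\epsilon^{2}},\ \frac{\Delta\sqrt{mL}}{\delta\epsilon^{3/2}}\Big\}\Big)$$
contacts suffice in any dimension. The first term does not depend on $m$, and has the same order in $\epsilon$ as the cost of estimating a single gradient. The key device is a hierarchy of personal offsets, refreshed on dyadic timescales, which makes the variance of client sampling pay for itself. In high dimension and for small $\epsilon$, we prove lower bounds for all randomized methods with local oracles. Up to logarithms, they match in every parameter when $m\ge L/\epsilon$, and in $m$ and $\epsilon$ when $2\le m<L/\epsilon$.

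## I. Introduction

Federated learning [2] trains a model on data held by many clients. In a large population, heterogeneity has two related costs. (i) *System heterogeneity:* only a few clients can take part at a time. (ii) *Data heterogeneity:* those few give a noisy picture of the rest. A natural measure of cost is therefore the number of *contacts*, where a contact is one exchange between the server and one client.

Several techniques address these costs, including proximal terms [3], control variates [4], and personalization by Moreau envelopes [5]. For smooth nonconvex losses, variance reduction finds an $\epsilon$-stationary point from $\mathcal O(\min\{\epsilon^{-3},m+\sqrt m\,\epsilon^{-2}\})$ samples [6]; see [7] for the cross-device setting. The exponent $3$ is optimal under bounded variance and mean-square smoothness [8]. For Lipschitz losses, a $(\delta,\epsilon)$-Goldstein stationary point [9] can be found from $\mathcal O(\delta^{-1}\epsilon^{-3})$ sampled gradients [10], also over networks [12], [13]. For zero-respecting methods this rate is optimal even with exact gradients [11].

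Qiu, Kim, and Yousefian [1], building on [14], propose to handle heterogeneity by a hierarchical model. Clients keep personal models, tied to the global model by a penalty or a ball constraint, and no gradient dissimilarity condition is imposed. Their experiments involve as few as 10% of the clients per round. Their complexity bound, however, uses all clients in every round and amounts to $\mathcal O(mn^4\delta^{-4}\epsilon^{-4})$ contacts in dimension $n$. This leads to the question: *Can bounded personalization remove the cost of sampling heterogeneous clients?* We show that it can, up to logarithmic factors.

We consider
$$\min_{x\in\mathbb R^n}\ F(x)\triangleq\tfrac1m\textstyle\sum_{i=1}^mF_i(x). \tag{1}$$
Here $F_i$ may be a training loss. It may also be an implicit function $F_i(x)=f_2(x,y_i^*(x))$, where $y_i^*(x)$ solves client $i$'s constrained lower-level problem as in [1]. Given a personalization radius $\delta>0$, we measure progress by
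$$\mathcal S_\delta(x)\triangleq\operatorname{dist}\Big(0,\ \tfrac1m\textstyle\sum_{i=1}^m\partial_\delta F_i(x)\Big), \tag{2}$$
where $\partial_\delta$ is the Goldstein subdifferential. This is an approximate optimality condition of the kind used in fuzzy sum rules [23]. It is weaker than Goldstein stationarity of $F$, because different clients may use different points of the ball. The lower bounds in [8], [11] therefore do not apply to it.

Our contributions are the following. In (i)–(iii), the losses are $L$-Lipschitz and $\Delta\ge L\delta$ bounds the initial gap.

(i) For $\rho$-weakly convex losses and exact proximal steps, a stateless method uses $\tilde{\mathcal O}((L/\delta+\rho)\Delta\epsilon^{-2})$ contacts (Theorem 1). Each message has logarithmically many vectors. For $\rho\le L/(2\delta)$, applying [6] to the Moreau envelopes costs more by a factor $\min\{L/\epsilon,\sqrt m\}$, up to logarithms.

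(ii) For general Lipschitz losses, a method with zeroth-order local steps attains the bound in the abstract (Theorem 2). Its local work is polynomial. A contacted client must process the global models it has missed.

(iii) In high dimension and for small $\epsilon$, these bounds are optimal up to logarithms when $m\ge L/\epsilon$. For $2\le m<L/\epsilon$ they are optimal up to a further factor $\sqrt{\Delta/(L\delta)}$ (Theorem 3).

(iv) If the radius is measured in mean square, the $\tilde{\mathcal O}(\epsilon^{-2})$ rate holds for weakly convex losses that are bounded below. No Lipschitz, variance, or dissimilarity bound is needed (Theorem 1(ii)).

Some components are borrowed. Tree-structured gradient estimators appear in [15], [16], and snapshot estimators in [17]. The server update in Algorithm 2 is the optimistic online-to-nonconvex scheme of [10], [18]. The lower bounds use randomly rotated chains [8], [19], [20], and one instance adapts an idea from [11]. The new ingredient is the personalization rule (3), together with the cancellation between Lemmas 1 and 2.

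**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for the closed unit ball, $\Pi_{\mathbb B}$ for the projection onto it, and $[m]=\{1,\dots,m\}$. The Clarke subdifferential of $h$ is $\partial h$, and $\partial_\delta h(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial h(y)$. The function $h^\eta(x)$ is the average of $h$ over $x+\eta\mathbb B$. We call $h$ $\rho$-weakly convex if $h+\frac\rho2\|\cdot\|^2$ is convex. A bar denotes the average over all $m$ clients, as in $\bar g_r=\frac1m\sum_ig_{i,r}$. The notation $\tilde{\mathcal O}$ hides logarithms.

## II. Assumption and Algorithm Outline

**Assumption 1.** Each $F_i$ is $L$-Lipschitz, and $F(x_0)-\inf F\le\Delta$.

**Remark 1.** If every $\nabla F_i$ is $\ell$-Lipschitz, then $\|\nabla F(x)\|\le\mathcal S_\delta(x)+\ell\delta$. Taking $\delta=\epsilon/\ell$ in our results thus recovers the usual $\epsilon^{-3}$ rate, up to logarithms. The gain arises when the radius does not shrink with $\epsilon$.

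A Lipschitz server loss $f_1$ can be added to (1). Give the real clients the losses $2F_i$, and let the server simulate $m$ further clients with loss $2f_1$.

**Dyadic indices.** Fix a number of levels $J\ge1$, and let $\lfloor r\rfloor_j=2^j\lfloor r/2^j\rfloor$. For $1\le r\le2^J$, let $\nu(r)$ be the number of $j\in\{0,\dots,J-1\}$ such that $2^j$ divides $r$. For $1\le r<2^J$, define
$$b(r)=2^{\nu(r)-1},\qquad p(r)=r-b(r),\qquad A(r)=\{r,p(r),p(p(r)),\dots\}\setminus\{0\}.$$
Thus $p$ deletes the lowest nonzero binary digit. We have $|A(r)|\le J$, and $s\in A(r)$ if and only if $s\le r<s+b(s)$.

**The personalization rule.** Let $x_r$ be the global model in round $r$. Client $i$ has a personal model $y_{i,r}$ and a gradient $g_{i,r}$, with $g_{i,0}=0$. Both of our methods maintain
$$y_{i,r}=x_r-\gamma\sum_{j=0}^{J-1}g_{i,\lfloor r\rfloor_j}. \tag{3}$$
So the personal offset has $J$ parts, and part $j$ is refreshed every $2^j$ rounds. These sequences are defined for every client, but a client computes them only when contacted.

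**Estimators.** The server estimates $\bar g_r$ in one of two ways, starting from $\hat g_0=0$. Clients are sampled uniformly with replacement.

- **Tree($B$).** Sample $B\,b(r)$ clients. Set $\hat g_r$ to $\hat g_{p(r)}$ plus the sample mean of $g_{i,r}-g_{i,p(r)}$.
- **Snap($Q$)**, with $Q$ a power of two. If $Q$ divides $r$, contact all clients and set $\hat g_r=\bar g_r$. Otherwise let $s=Q\lfloor r/Q\rfloor$, sample $Q$ clients, and set $\hat g_r$ to $\bar g_s$ plus the sample mean of $g_{i,r}-g_{i,s}$.

In the first method, the lower level is a proximal problem.

> **Algorithm 1 (stateless proximal method).** Let $R=2^J-1$. For $r=1,\dots,R$:
>
> 1. The server sets $x_r=x_{r-1}-\frac\gamma5\hat g_{r-1}$ and sends $\{x_s:s\in A(r)\}$ to $b(r)$ sampled clients.
> 2. Each of these clients computes, for $s\in A(r)$ in increasing order,
> $$c=x_s-\gamma\sum_{j=\nu(s)}^{J-1}g_{i,\lfloor s\rfloor_j},\qquad y_{i,s}=\arg\min_y\Big\{F_i(y)+\frac{\|y-c\|^2}{2\gamma\nu(s)}\Big\},\qquad g_{i,s}=\frac{c-y_{i,s}}{\gamma\nu(s)}.$$
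> 3. Each returns $g_{i,r}-g_{i,p(r)}$, and the server forms $\hat g_r$ by Tree(1).
>
> Return $x_{r^*}$, with $r^*$ uniform on $[R]$.

For $j\ge\nu(s)$, the index $\lfloor s\rfloor_j$ is $0$ or an earlier element of $A(r)$. Hence step 2 needs no stored state. It enforces (3) by construction.

For general Lipschitz losses, proximal problems may be intractable. The second method replaces them by local steps. These use a random estimate $G_i(y)$, drawn afresh at each call, such that
$$\|G_i(y)\|\le L,\qquad\mathbb E\|G_i(y)-\nabla F_i^\eta(y)\|\le\sigma. \tag{4}$$
The appendix obtains (4) from function values and inexact lower-level solutions.

> **Algorithm 2 (zeroth-order method).** Let $R=KW$ and $v_0=0$. For $r=1,\dots,R$:
>
> 1. The server sets $u_r=\Pi_{\mathbb B}[v_{r-1}-\alpha\hat g_{r-1}]$ and $x_r=x_{r-1}+\tau u_r$.
> 2. Each client contacted by the estimator receives the global models it has missed. It runs Algorithm 3 for all unprocessed rounds up to $r$, and returns one vector.
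> 3. The server forms $\hat g_r$ and sets $v_r=\Pi_{\mathbb B}[v_{r-1}-\alpha\hat g_r]$.
>
> Return $\hat x=x_{kW}$, with $k$ uniform on $\{0,\dots,K-1\}$.

> **Algorithm 3 (client $i$'s $H=H_{i,r}$ local steps for round $r$).**
>
> 1. Set $y^0=y_{i,r-1}$, where $y_{i,0}=x_0$, and $d=x_r-x_{r-1}+\gamma\sum_{j<\nu(r)}g_{i,r-2^j}$.
> 2. For $t=0,\dots,H-1$, set $G^t=G_i(y^t)$ and $y^{t+1}=y^t+\frac1H\big(d-\gamma\nu(r)G^t\big)$.
> 3. Store $y_{i,r}=y^H$ and $g_{i,r}=\frac1H\sum_tG^t$.

## III. Convergence Analysis

**Definition 1.** We regard every client's local random numbers as drawn in advance, whether or not the client is contacted. Let $\mathcal F_r$ be generated by the local random numbers of rounds $1,\dots,r$ and the client samples of rounds $1,\dots,r-1$. Then $x_r$ and all $g_{i,s}$ with $s\le r$ are $\mathcal F_r$-measurable, and the sample of round $r$ is independent of $\mathcal F_r$. Define
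$$e_r=\hat g_r-\bar g_r,\qquad V_{i,r}=\frac\gamma2\sum_{j=0}^{J-1}\|g_{i,\lfloor r\rfloor_j}\|^2,\qquad D_{i,r}=\sum_{j<\nu(r)}\|g_{i,r}-g_{i,r-2^j}\|^2.$$

The first lemma shows that refreshing the offsets yields a decrease proportional to $D_{i,r}$. The second shows that the same quantity bounds the sampling error.

**Lemma 1.** If (3) holds, then for $1\le r\le2^J$,
$$y_{i,r}-y_{i,r-1}=x_r-x_{r-1}-\gamma\sum_{j<\nu(r)}(g_{i,r}-g_{i,r-2^j}), \tag{5}$$
$$g_{i,r}^\top(y_{i,r}-y_{i,r-1})+V_{i,r}-V_{i,r-1}=g_{i,r}^\top(x_r-x_{r-1})-\tfrac\gamma2D_{i,r}. \tag{6}$$
Conversely, (5) and $y_{i,0}=x_0$ imply (3).

*Proof.* For $j<\nu(r)$ we have $\lfloor r\rfloor_j=r$ and $\lfloor r-1\rfloor_j=r-2^j$. For $\nu(r)\le j<J$ these two indices coincide. This proves (5) and the converse. For (6), take the inner product of (5) with $g_{i,r}$, and apply $2g^\top(g-g')=\|g\|^2-\|g'\|^2+\|g-g'\|^2$ to each summand. ∎

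**Lemma 2.** Let $R<2^J$.

(i) In $R$ rounds, Tree($B$) uses at most $BJR$ contacts, and $\sum_{r\le R}\mathbb E\|e_r\|^2\le\frac1B\sum_{r\le R}\mathbb E\bar D_r$.

(ii) In $R$ rounds, Snap($Q$) uses at most $R(Q+m/Q)$ contacts. It satisfies $\mathbb E[e_r\mid\mathcal F_r]=0$ and $\sum_{r\le R}\mathbb E\|e_r\|^2\le\sum_{r\le R}\mathbb E\bar D_r$.

*Proof.* Let $d_{i,s}=g_{i,s}-g_{i,p(s)}$. Then $\|d_{i,s}\|^2\le D_{i,s}$.

(i) At most $R/2^j$ rounds have $b(r)=2^j$, which gives the count. Let $\xi_s$ be the sample mean of $d_{i,s}$ minus $\bar d_s$. Then
$$\mathbb E[\xi_s\mid\mathcal F_s]=0,\qquad\mathbb E\|\xi_s\|^2\le\frac{\mathbb E\bar D_s}{B\,b(s)},\qquad e_r=\sum_{s\in A(r)}\xi_s.$$
Martingale differences are orthogonal, so $\mathbb E\|e_r\|^2=\sum_{s\in A(r)}\mathbb E\|\xi_s\|^2$. Each $s$ belongs to $A(r)$ for at most $b(s)$ values of $r$. Summing over $r$ proves the bound.

(ii) The count and the unbiasedness are immediate. Let $s_0=Q\lfloor r/Q\rfloor$ and $A'=\{s\in A(r):s>s_0\}$. Then $g_{i,r}-g_{i,s_0}=\sum_{s\in A'}d_{i,s}$ and $\sum_{s\in A'}b(s)=r-s_0<Q$. By the Cauchy–Schwarz inequality,
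$$\|g_{i,r}-g_{i,s_0}\|^2\le Q\sum_{s\in A'}\frac{\|d_{i,s}\|^2}{b(s)}.$$
The batch size is $Q$, so $\mathbb E\|e_r\|^2\le\sum_{s\in A(r)}\mathbb E\bar D_s/b(s)$. Sum over $r$ as in (i). ∎

**Theorem 1 (stateless clients).** Let each $F_i:\mathbb R^n\to\mathbb R$ be $\rho$-weakly convex. Define $\lambda$ and $\Theta$ in one of two ways.

(i) Under Assumption 1, let $\Theta=\Delta+L\delta$ and $\lambda=\max\{L/\delta,8\rho\}$.

(ii) Without Assumption 1, suppose $F(x_0)-\frac1m\sum_i\inf F_i\le\Theta$ for some $\Theta\in(0,\infty)$, and let $\lambda=\max\{2\Theta/\delta^2,8\rho\}$.

Run Algorithm 1 with the least $J\ge1$ such that $2^J-1\ge10J\lambda\Theta/\epsilon^2$, and with $\gamma=1/(J\lambda)$. Then
$$g_{i,r^*}\in\partial F_i(y_{i,r^*})\ \text{ for all }i\in[m],\qquad\mathbb E\Big\|\frac1m\sum_{i=1}^mg_{i,r^*}\Big\|^2\le\epsilon^2.$$
In case (i), $\|y_{i,r^*}-x_{r^*}\|\le\delta$ for every $i$, so $\mathbb E[\mathcal S_\delta(x_{r^*})^2]\le\epsilon^2$. In case (ii), $\mathbb E\big[\frac1m\sum_i\|y_{i,r^*}-x_{r^*}\|^2\big]\le\delta^2$. In both cases the number of contacts is
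$$\mathcal O\Big(\Big(1+\frac{\lambda\Theta}{\epsilon^2}\Big)\log^2\Big(2+\frac{\lambda\Theta}{\epsilon^2}\Big)\Big).$$

*Proof.* Since $\rho\gamma J\le1/8$, the proximal problems are strongly convex. Their optimality conditions give $g_{i,r}\in\partial F_i(y_{i,r})$.

Extend the definitions of $x_r$, $y_{i,r}$, and $g_{i,r}$ to $r=R+1=2^J$. Let
$$P_r=\tfrac1m\textstyle\sum_i\big(F_i(y_{i,r})+V_{i,r}\big),\qquad h_r=x_r-x_{r-1}=-\tfrac\gamma5\hat g_{r-1},$$
so that $P_0=F(x_0)$. Weak convexity and (5) give
$$\begin{aligned}F_i(y_{i,r})-F_i(y_{i,r-1})-g_{i,r}^\top(y_{i,r}-y_{i,r-1})&\le\tfrac\rho2\|y_{i,r}-y_{i,r-1}\|^2\\&\le\rho\|h_r\|^2+\rho\gamma^2JD_{i,r}\le\tfrac1{8\gamma}\|h_r\|^2+\tfrac\gamma8D_{i,r}.\end{aligned}$$
The term $j=0$ of $D_{i,r}$ shows that $\|\bar g_r-\bar g_{r-1}\|^2\le\bar D_r$. Hence
$$\bar g_r^\top h_r\le\bar g_{r-1}^\top h_r+\tfrac\gamma8\bar D_r+\tfrac2\gamma\|h_r\|^2.$$
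Combining these two bounds with (6), we obtain
$$\begin{aligned}P_r-P_{r-1}&\le\bar g_{r-1}^\top h_r+\tfrac5{2\gamma}\|h_r\|^2-\tfrac\gamma4\bar D_r\\&=\tfrac\gamma{10}\big(\|e_{r-1}\|^2-\|\bar g_{r-1}\|^2\big)-\tfrac\gamma4\bar D_r.\end{aligned}$$
Sum over the rounds and take expectations. By Lemma 2(i), the terms $\bar D_s$ absorb the entire sampling error. Therefore
$$\mathbb EP_r+\frac\gamma{10}\sum_{s<r}\mathbb E\|\bar g_s\|^2\le F(x_0),\qquad1\le r\le R+1. \tag{7}$$

In case (i), $\|g_{i,s}\|\le L$, so (3) gives $\|y_{i,r}-x_r\|\le\gamma JL\le\delta$. It follows that $P_r\ge\inf F-L\delta\ge F(x_0)-\Theta$.

In case (ii), $P_r\ge F(x_0)-\Theta+\bar V_r$, so (7) gives $\mathbb E\bar V_r\le\Theta$. By (3), $\|y_{i,r}-x_r\|^2\le2\gamma JV_{i,r}$. The mean-square offset is thus at most $2\Theta/\lambda\le\delta^2$.

In both cases, (7) with $r=R+1$ gives $\mathbb E\|\bar g_{r^*}\|^2\le10\Theta/(\gamma R)\le\epsilon^2$. By minimality of $J$, we have $J=\mathcal O(\log(2+\lambda\Theta/\epsilon^2))$ and $R=\mathcal O(1+J\lambda\Theta/\epsilon^2)$. There are at most $JR$ contacts. ∎

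**Remark 2.** The guarantee concerns all $m$ clients, although most of them may never be contacted. Each can compute its personal model afterwards from the at most $J$ vectors $\{x_s:s\in A(r^*)\}$. For differentiable losses, the conclusion reads $\mathbb E\|\frac1m\sum_i\nabla F_i(y_{i,r^*})\|^2\le\epsilon^2$.

The contacts in a batch may be made one at a time. One client per round then attains, up to logarithms, the $\epsilon^{-2}$ rate of gradient descent with full participation.

We now drop weak convexity. The next lemma shows that local steps supply the inequality that the proximal step supplied above.

**Lemma 3.** Consider Algorithm 2 under Assumption 1 and (4), with $\eta=\delta/4$, $\tau\le\delta/4$, and $\gamma=\delta/(6JL)$. Then (3) holds, and every local iterate of round $r$ lies within $\tau+\delta/2$ of $x_{r-1}$. Moreover,
$$\mathbb E\big[F_i^\eta(y_{i,r})-F_i^\eta(y_{i,r-1})-g_{i,r}^\top(y_{i,r}-y_{i,r-1})\big]\le\sigma\delta+\frac{2\sqrt nL\delta}{H_{i,r}}.$$

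*Proof.* Summing the local steps gives $y_{i,r}-y_{i,r-1}=d-\gamma\nu(r)g_{i,r}$. This is (5), so (3) holds.

Since $\|g_{i,s}\|\le L$, we have $\|y^0-x_{r-1}\|\le\delta/6$ and $H\|y^{t+1}-y^t\|\le\tau+\delta/3\le\delta$. This proves the distance bound.

By Lemma 5, $\nabla F_i^\eta$ is $(4\sqrt nL/\delta)$-Lipschitz. Hence
$$F_i^\eta(y^{t+1})-F_i^\eta(y^t)\le(G^t)^\top(y^{t+1}-y^t)+\frac\delta H\|G^t-\nabla F_i^\eta(y^t)\|+\frac{2\sqrt nL\delta}{H^2}.$$
By Jensen's inequality,
$$\sum_t(G^t)^\top(y^{t+1}-y^t)=g_{i,r}^\top d-\frac{\gamma\nu(r)}H\sum_t\|G^t\|^2\le g_{i,r}^\top(y_{i,r}-y_{i,r-1}).$$
Sum the first inequality over $t$ and use (4). ∎

**Theorem 2 (Lipschitz losses).** Let Assumption 1 and (4) hold, and let $\kappa=L/\epsilon\ge1$. Set $K=\lceil16(\Delta+L\delta)/(\delta\epsilon)\rceil$. Let $J$ be the least positive integer with $2^J>K\lceil15\sqrt{J\kappa}\rceil$, and set
$$W=\lceil15\sqrt{J\kappa}\rceil,\quad\eta=\frac\delta4,\quad\tau=\frac\delta{4W},\quad\gamma=\frac\delta{6JL},\quad\alpha=\frac\gamma{11\tau},\quad\sigma=\frac\epsilon{20W}.$$
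Fix any numbers of local steps $H_{i,r}\ge32\sqrt n\,\kappa W$, not necessarily identical. Then Algorithm 2 satisfies $\mathbb E[\mathcal S_\delta(\hat x)]\le\epsilon$ with either of the following estimators.

(i) **[Large populations]** Tree($W$), which uses $\mathcal O\Big(\dfrac{L(\Delta+L\delta)}{\delta\epsilon^2}\log^2K\Big)$ contacts.

(ii) **[Small populations]** Snap($Q$) with $\sqrt m\le Q<2\sqrt m$, which uses $\mathcal O\Big(\dfrac{(\Delta+L\delta)\sqrt{mL\log K}}{\delta\epsilon^{3/2}}\Big)$ contacts.

*Proof.* Since $\kappa\le K$, we have $J=\mathcal O(\log K)$. The contact counts follow from Lemma 2 with $R=KW$.

*Step 1: the clients.* Let $\mathcal D=\sum_{r\le R}\mathbb E\bar D_r$ and $P_r=\frac1m\sum_i(F_i^\eta(y_{i,r})+V_{i,r})$. Then $P_0\le F(x_0)+L\delta/4$ and $P_R\ge\inf F-L\delta/6$. With our parameters, the error in Lemma 3 is at most $\tau(\epsilon/5+\epsilon/4)$. Summing Lemma 3 and (6) over the rounds gives
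$$\frac\gamma2\mathcal D\le\Delta+L\delta+\tau\sum_{r\le R}\mathbb E[\bar g_r^\top u_r]+\frac9{20}R\tau\epsilon. \tag{8}$$

*Step 2: the server.* For $w\in\mathbb B$, the two projections and Young's inequality give
$$\begin{aligned}2\alpha\hat g_r^\top(v_r-w)&\le\|v_{r-1}-w\|^2-\|v_r-w\|^2-\|v_r-v_{r-1}\|^2,\\2\alpha\hat g_{r-1}^\top(u_r-v_r)&\le\|v_r-v_{r-1}\|^2-\|u_r-v_r\|^2,\\2\alpha(\hat g_r-\hat g_{r-1})^\top(u_r-v_r)&\le\alpha^2\|\hat g_r-\hat g_{r-1}\|^2+\|u_r-v_r\|^2.\end{aligned}$$
Add these inequalities, sum over a window $I=\{kW+1,\dots,(k+1)W\}$, and minimize over $w$. Substituting $\hat g_r=\bar g_r+e_r$ in the linear terms yields
$$\sum_{r\in I}\bar g_r^\top u_r\le-\Big\|\sum_{r\in I}\bar g_r\Big\|+\frac2\alpha+\frac\alpha2\sum_{r\in I}\|\hat g_r-\hat g_{r-1}\|^2+Z_I, \tag{9}$$
where $Z_I=\|\sum_{r\in I}e_r\|-\sum_{r\in I}e_r^\top u_r$.

*Step 3: the sampling error.* For Tree($W$),
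$$Z_I\le2\Big(W\sum_{r\in I}\|e_r\|^2\Big)^{1/2}\le\frac1\alpha+\alpha W\sum_{r\in I}\|e_r\|^2.$$
For Snap($Q$), the $e_r$ are martingale differences and $u_r$ is $\mathcal F_r$-measurable, so
$$\mathbb EZ_I\le\Big(\sum_{r\in I}\mathbb E\|e_r\|^2\Big)^{1/2}\le\frac1\alpha+\alpha\sum_{r\in I}\mathbb E\|e_r\|^2.$$
In both cases, Lemma 2 gives $\sum_I\mathbb EZ_I\le K/\alpha+\alpha\mathcal D$. It also gives
$$\sum_r\mathbb E\|\hat g_r-\hat g_{r-1}\|^2\le3\mathcal D+6\sum_r\mathbb E\|e_r\|^2\le9\mathcal D.$$

*Step 4: cancellation.* Insert (9) and these bounds into (8). The coefficient of $\mathcal D$ on the right is $\frac{11}2\alpha\tau=\frac\gamma2$, so $\mathcal D$ cancels. Dividing by $R\tau=K\delta/4$, we obtain
$$\frac1K\sum_I\mathbb E\Big\|\frac1W\sum_{r\in I}\bar g_r\Big\|\le\frac{4(\Delta+L\delta)}{K\delta}+\frac{99JL}{2W^2}+\frac{9\epsilon}{20}\le\frac{19\epsilon}{20}.$$

By Lemma 3, every local iterate $y^t$ in the window $I$ lies within $W\tau+\delta/2=\delta-\eta$ of $x_{kW}$. Lemma 5 then gives $\nabla F_i^\eta(y^t)\in\partial_\delta F_i(x_{kW})$. This set is convex. By (4), its expected distance from $\frac1W\sum_{r\in I}g_{i,r}$ is therefore at most $\sigma\le\epsilon/20$. Averaging over $i$ and $I$ completes the proof. ∎

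## IV. Lower Bounds

We allow any randomized method of the following form. In each contact it chooses a client $i$ and makes up to $H$ adaptive queries to a *local oracle* for $F_i$. This is an oracle whose answer at $y$ is the same for any two functions that agree near $y$. Values, subdifferentials, and higher derivatives are examples. Every choice may depend on everything observed so far, so messages are unrestricted. We take $x_0=0$.

**Definition 2.** Partition the clients into $M\ge2$ classes. An *owner sequence* $o\in[M]^N$ is admissible if no class repeats within any of the index groups $\{1,\dots,M\},\{M+1,\dots,2M\},\dots$. An $(N,M,\Lambda,B)$-*hard family*, with $\Lambda\ge1$, assigns to each admissible $o$ functions $\Phi_1,\dots,\Phi_m:\mathbb R^N\to\mathbb R$. For some fixed $a>0$, they must satisfy the following.

- **(H1)** Each $\Phi_i$ is $\Lambda$-Lipschitz, and $\Phi_i(z)-z^\top\nabla\Phi_i(z)$ is essentially bounded. Moreover, $\bar\Phi\ge0$ and $\bar\Phi(0)\le B$.
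- **(H2)** Let $0\le l<N$, and let $i$ lie outside class $o_{l+1}$. On $\{z:\max_{j>l}|z_j|\le a\}$, $\Phi_i$ equals a function $\Phi_i^l$ that depends only on $z_1,\dots,z_l$ and $o_1,\dots,o_l$.
- **(H3)** If $|z_N^*|\le a$, there are a unit vector $w$ and numbers $\omega_i$ with $\bar\omega\le-1$, such that $w^\top\nabla\Phi_i\le\omega_i$ almost everywhere on $z^*+\mathbb B$.

**Lemma 4.** Suppose a hard family with $N\ge30$ exists, and let $n$ be sufficiently large in terms of the family and $H$. For every method with at most $NM/120$ contacts, there is an instance with $(4\epsilon\Lambda)$-Lipschitz losses and gap at most $6\epsilon\delta B$ on which $\mathbb E[\mathcal S_\delta(\hat x)]>\epsilon$. If every $\nabla\Phi_i$ is $\Lambda$-Lipschitz, then every $\nabla F_i$ is $(3\epsilon\Lambda/\delta)$-Lipschitz.

*Proof. Step 1: the instance.* Draw an admissible $o$ uniformly. Independently, draw a uniform $U\in\mathbb R^{n\times N}$ with orthonormal columns $U_1,\dots,U_N$. Choose $\theta\in(0,1]$ such that $\theta|\Phi_i-z^\top\nabla\Phi_i|\le1/3$ almost everywhere, for all $i$ and $o$. Define
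$$\beta(y)=\sqrt{4\delta^2+\theta^2\|y\|^2},\qquad z(y)=\frac{U^\top y}{\beta(y)},\qquad F_i(y)=3\epsilon\,\beta(y)\,\Phi_i(z(y)).$$
Then $F\ge0$ and $F(0)\le6\epsilon\delta B$.

The Jacobian of $z$ is $X/\beta$, where $X=U^\top(I-\theta^2yy^\top/\beta^2)$ has full row rank and norm at most one. Thus $z$ is $1/(2\delta)$-Lipschitz, and preimages of null sets are null. Almost everywhere,
$$\nabla F_i=3\epsilon U\nabla\Phi_i+3\epsilon(\Phi_i-z^\top\nabla\Phi_i)\nabla\beta. \tag{10}$$
The last term has norm at most $\epsilon$, which proves the Lipschitz bound. In the smooth case, almost everywhere,
$$\nabla^2F_i=3\epsilon\big[X^\top\nabla^2\Phi_iX/\beta+(\Phi_i-z^\top\nabla\Phi_i)\nabla^2\beta\big].$$
Since $\|\nabla^2\beta\|\le\theta^2/\beta$, this has norm at most $3\epsilon\Lambda/\delta$.

Suppose $|z_N(x)|\le a$. By (H3) and (10), $(Uw)^\top\nabla F_i\le3\epsilon\omega_i+\epsilon$ almost everywhere on $x+2\delta\mathbb B$. Clarke subdifferentials can be computed from gradients outside any null set, so the inequality holds for all elements of $\partial_\delta F_i(x)$. Averaging over $i$ shows that
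$$|z_N(x)|\le a\ \Longrightarrow\ \mathcal S_\delta(x)\ge2\epsilon. \tag{11}$$

*Step 2: a censored run.* Fix the method's random seed, and let $C\le NM/120$ be its contact budget. Keep a counter $\pi$, initially $0$. When client $i$ is contacted, increase $\pi$ as long as $\pi<N$ and $i$ belongs to class $o_{\pi+1}$. Then answer its queries using $\Phi_i^\pi$ in place of $\Phi_i$, where $\Phi_i^N=\Phi_i$.

Consider a query point or the output $y$, and an index $l$. The event that $\pi<l$ at that time is determined by $o$ and $U_1,\dots,U_{l-1}$, and on this event so is $y$. Given these variables, $U_l$ is uniform on the unit sphere of a subspace of dimension greater than $n-N$. Since $\beta(y)>\theta\|y\|$, concentration on the sphere gives
$$\mathbb P\big(\pi<l,\ |z_l(y)|\ge a\big)\le2e^{-(n-N)a^2\theta^2/2}.$$
For large $n$, a union bound shows that with probability at least $0.95$, none of these $(CH+1)N$ events occurs. In that case, by (H2), the true and censored functions agree near every query. The true run then equals the censored run. If the run ends with $\pi<N$, we also have $|z_N(\hat x)|<a$.

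*Step 3: finding the owners.* Fix $U$ as well. If $\pi$ reaches $N$, record the contacts $t_1\le\dots\le t_N$ at which its increments occur. This record determines $o$. Indeed, the owners revealed so far determine which class is contacted next, and the record tells how many further owners equal that class.

For any $q\in(0,1)$, the number of records is at most $\binom{C+N}N\le q^{-N}(1-q)^{-C}$. The number of admissible sequences is at least $\mu^N$, where $\mu=(M!)^{1/M}\ge\max\{\sqrt2,M/e\}$. Take $q=1.2/\mu\le0.85$, for which $(1-q)^{-1}\le e^{3q}$. Then
$$\mathbb P(\pi\text{ reaches }N)\le1.2^{-N}e^{3.6eC/M}\le e^{-N/10}<0.05.$$

By (11), $\mathcal S_\delta(\hat x)\ge2\epsilon$ with probability at least $0.9$. Hence some fixed pair $(o,U)$ has $\mathbb E[\mathcal S_\delta(\hat x)]\ge1.8\epsilon$. ∎

**Theorem 3 (lower bounds).** There is an absolute constant $c>0$ with the following property. Let $m\ge2$, $\Delta\ge L\delta$, $\epsilon\le c\delta L^2/\Delta$, and $H\ge1$. Let $n$ be sufficiently large in terms of these parameters. Any method that guarantees $\mathbb E[\mathcal S_\delta(\hat x)]\le\epsilon$ under Assumption 1 needs, in the worst case, at least

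(i) $c\,L\Delta/(\delta\epsilon^2)$ contacts if $m\ge L/\epsilon$, even when every $\nabla F_i$ is $(L/\delta)$-Lipschitz;

(ii) $c\,L\sqrt{m\Delta/\delta}\,\epsilon^{-3/2}$ contacts if $m<L/\epsilon$.

*Proof.* Let $\kappa=L/\epsilon$ and $K_0=\Delta/(\delta\epsilon)$. The hypotheses give $1/c\le\kappa\le K_0\le c\kappa^2$. Lemma 4 produces an instance satisfying Assumption 1 whenever $\Lambda\le\kappa/4$ and $B\le K_0/6$. We first fix a small absolute constant $c_1$ so that these two conditions hold below. We then take $c$ small enough that $\lfloor c_1\kappa\rfloor\ge30$.

Use Family I of the appendix with $N=\lfloor c_1K_0\rfloor$ and $M=\min\{m,\lfloor c_1\kappa\rfloor\}$. It has $\Lambda=\mathcal O(\sqrt{c_1}\kappa)$ and $B=\mathcal O(c_1K_0)$, and its gradients are $\Lambda$-Lipschitz. Hence $\Omega(K_0\min\{m,\kappa\})$ contacts are needed. This proves (i).

For (ii), let $k=\lfloor c_1\kappa/\sqrt{mK_0}\rfloor$. If $k=0$, then $mK_0>c_1\kappa\sqrt{mK_0}$, and the preceding bound suffices. Otherwise use Family II with $T=\lfloor c_1K_0\rfloor$. Since $m<K_0$, it has $\Lambda=\mathcal O(k\sqrt{mK_0})=\mathcal O(c_1\kappa)$ and $B=\mathcal O(c_1K_0)$. Lemma 4 gives $\Omega(mkT)=\Omega(\kappa\sqrt{mK_0})$ contacts. ∎

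## V. Concluding Remarks

Fix $L$, $\delta$, and $\Delta\ge L\delta$. For $m\ge2$ clients with Lipschitz losses, in high dimension and for small $\epsilon$, client-wise stationarity takes
$$\tilde\Theta\big(\min\{\epsilon^{-2},\ \sqrt m\,\epsilon^{-3/2}\}\big)$$
contacts. Up to logarithms, the cost stops growing with the population at $m\approx L/\epsilon$. Bounded personalization, used in [1] as a modeling device, thus also acts as a form of variance reduction.

Several questions remain open. The bounds differ by logarithmic factors, and by $\sqrt{\Delta/(L\delta)}$ when $m<L/\epsilon$. We have not optimized the local work of Algorithm 2. We also do not know whether its dimension-free contact bound can be achieved for all Lipschitz losses with both short messages and polynomial local work.

## VI. Appendix

**Lemma 5 (spherical smoothing; see [1, Appendix], [21], [22]).** Let $h:\mathbb R^n\to\mathbb R$ be $L$-Lipschitz. Then $h^\eta$ is $L$-Lipschitz and $|h^\eta-h|\le L\eta$. Its gradient is $(\sqrt nL/\eta)$-Lipschitz and satisfies $\nabla h^\eta(x)\in\partial_\eta h(x)$. For $v$ uniform on the unit sphere, the vector $\frac n{2\eta}(h(x+\eta v)-h(x-\eta v))v$ has mean $\nabla h^\eta(x)$ and second moment $\mathcal O(nL^2)$.

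**Obtaining (4).** Suppose $F_i(x)=f_2(x,y_i^*(x))$, where $f_2(x,\cdot)$ is $L_y$-Lipschitz. Average $S$ independent vectors from Lemma 5, using lower-level solutions with mean-square error at most $\vartheta$. Then project the average onto $L\mathbb B$. The projection does not increase the distance to $\nabla F_i^\eta(x)$, so the expected error is at most
$$\mathcal O\big(L\sqrt{n/S}\big)+nL_y\sqrt\vartheta/\eta.$$
For the smooth, strongly convex lower-level problems of [1], projected stochastic gradient descent attains this accuracy in $\mathcal O(1/\vartheta)$ steps [1, Proposition 1]. Thus (4) costs polynomial local work and no communication.

**Family I.** Following an idea in [11], we combine a norm of gated terms with a separable reward. Let $\chi_E(s)=(1-\operatorname{dist}(s,E))_+$, and define
$$\psi(s)=\int_0^s\big(\chi_{(-\infty,-2]}+\chi_{[2,8]}\big),\qquad\varphi(s)=\frac19\int_s^\infty\chi_{[-4,4]},\qquad\Gamma(s)=\int_{-\infty}^s\chi_{\{5\}}.$$
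These functions have Lipschitz derivatives and the following properties:

- $\psi\le7$, $\psi'\ge0$, and $\psi=0$ on $[-1,1]$.
- $\varphi$ is nonincreasing, takes values in $[0,1]$, and vanishes on $[5,\infty)$. On $[-4,4]$, $\varphi\ge1/18$ and $\varphi'=-1/9$.
- $0\le\Gamma'\le1$, with $\Gamma=0$ on $(-\infty,4]$ and $\Gamma=1$ on $[6,\infty)$.

Let $s_1=\varphi(z_1)$ and $s_l=\Gamma(z_{l-1})\varphi(z_l)$ for $l\ge2$. For $M\le m$, choose classes of sizes $m_j\ge m/(2M)$. For a client $i$ in class $j$, define
$$\frac{\Phi_i(z)}{230}=14N-2\sum_{l=1}^N\psi(z_l)+\frac m{m_j}\Big(\sqrt{1+\textstyle\sum_{l:\,o_l=j}s_l^2}-1\Big).$$

*(H1).* The Jacobian of $(s_l)_l$ is bidiagonal, with bounded Lipschitz entries. Hence $\Phi_i$ and $\nabla\Phi_i$ are $\Lambda$-Lipschitz with $\Lambda=\mathcal O(\sqrt N+M)$. The function $\psi(s)-s\psi'(s)$ is bounded. The square-root term is bounded, and its derivative in $z_l$ vanishes for $|z_l|>6$. So $\Phi_i-z^\top\nabla\Phi_i$ is bounded. Also $\bar\Phi\ge0$, and we may take $B=\mathcal O(N)$.

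*(H2).* Take $a=1$. If $|z_j|\le1$ for all $j>l$, then $\psi(z_j)=0$ for $j>l$ and $s_j=0$ for $j>l+1$. The term $s_{l+1}$ appears only in class $o_{l+1}$.

*(H3).* We compute derivatives of $\Phi_i/230$ on $z^*+\mathbb B$.

First suppose some $z_l^*$ lies in $(-\infty,-3)\cup(3,7)$. Let $w$ be the $l$th coordinate vector. The separable term has derivative $-2$ along $w$. Only $s_{l+1}$ can increase, and it contributes at most $m/m_j$, for the clients of class $j=o_{l+1}$ only. These bounds average to at most $-1$.

Otherwise, every $z_l^*$ lies in $[-3,3]\cup[7,\infty)$. Call $l$ *active* if $|z_l^*|\le3$ and either $l=1$ or $z_{l-1}^*\ge7$. An active index exists because $|z_N^*|\le1$. On the ball, $s_l=\varphi(z_l)\in[1/18,1]$ for active $l$, and $s_l=0$ for all other $l$.

Choose a class that owns $h\ge1$ active indices, and let $w$ be their normalized indicator vector. Along $w$, the square root of this class has derivative at most
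$$-\frac19\cdot\frac{h/18}{\sqrt h\sqrt{1+h}}\le-\frac1{230}.$$
The other square roots are constant along $w$, and the separable term does not increase. This proves (H3).

**Family II.** Let $M=m$ and $N=T(k+1)$. Index the coordinates lexicographically by $(t,j)\in[T]\times[k+1]$. Put $\zeta_{t,j}=\sqrt k\,z_{t,j}$ for $j\le k$, and $q_t=\zeta_{t,k+1}=z_{t,k+1}$. Define
$$\phi_{t,1}=-\min\{\zeta_{t,1}+1,\ 2(q_{t-1}-1)_+\},\qquad\phi_{t,j+1}=(\zeta_{t,j}-\zeta_{t,j+1}-2/k)_+\quad(j\le k),$$
where $\phi_{1,1}=-\zeta_{1,1}-1$. Let
$$\frac{\Phi_i(z)}4=6T+\sum_{t=1}^T(q_t-3)_++m\sum_{l:\,o_l=i}\phi_l(z).$$

*(H1).* Each $\Phi_i$ has finitely many affine pieces, so $\Phi_i-z^\top\nabla\Phi_i$ is bounded. The term $\phi_l$ depends only on $z_{l-1}$ and $z_l$, with partial derivatives at most $2\sqrt k$ in absolute value. Each client owns at most $\lceil N/m\rceil$ terms. Hence $\Lambda=\mathcal O(k\sqrt{mT}+m\sqrt k)$. For each $t$,
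$$(q_t-3)_++\sum_{j=1}^{k+1}\phi_{t,j}\ge(q_t-3)-(\zeta_{t,1}+1)+(\zeta_{t,1}-q_t-2)=-6.$$
So $\bar\Phi\ge0$. Also $\bar\Phi(0)\le B=24T$.

*(H2).* Take $a=k^{-3/2}$. For $l\ge2$, $\phi_l$ vanishes when $|z_{l-1}|,|z_l|\le a$. Likewise $(q_t-3)_+$ vanishes when $|q_t|\le a$. The term $\phi_{l+1}$ belongs only to client $o_{l+1}$.

*(H3).* Let $w_t$ be the vector that raises every $\zeta_{t,j}$ by one and leaves the other blocks fixed. Then $\|w_t\|=\sqrt2$. Set $w_0=0$. Let $t$ be the first index with $q_t^*\le2$, which exists because $|q_T^*|\le1$. In the interior of $z^*+\mathbb B$ we have $q_t<3$ and, if $t>1$, also $q_{t-1}>1$.

Along $w_t+\frac12w_{t-1}$, the term $\phi_{t,1}$ has derivative $-1$. Every other $\phi_l$ is nonincreasing, and $\sum_s(q_s-3)_+$ has derivative at most $1/2$. The resulting bounds for the $\Phi_i$ average to at most $-2$. The direction has norm less than $2$, so normalizing it proves (H3).
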